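# PEEL: Near-Optimal Influence-Based Data Selection from Forward Passes under Positive Semidefinite Sample Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward-only influence estimation selects training data without backpropagation. We determine, up to logarithmic factors, how many per-sample passes this task needs. We assume that each sample's curvature is positive semidefinite (empirical Fisher, Gauss–Newton, or the Hessian of a convex loss) and that a forward pass returns exact directional derivatives.

Let $n$ be the pool size, $m$ the proxy-set size, and $r$ a known bound on the effective dimension of the damped curvature. Our algorithm, PEEL, finds a scoring direction of normalized error $\varepsilon$ with $\widetilde O(n+(m+r)r/\varepsilon^2)$ forward passes. This count depends on neither the number of parameters nor the condition number. If the curvature dominates the second moment of the gradients, as the empirical Fisher does, the direction selects a subset whose total influence is optimal up to normalized error $\varepsilon$.

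We prove a matching lower bound for all adaptive randomized algorithms. It holds for small $\varepsilon$, in dimension at least $r/\varepsilon^2$, when the subset is a constant fraction of the pool, at most one third, and has at least $\max\{m,r\}$ elements. In this regime, backward passes help only at two thresholds. About $m$ of them remove the term $mr/\varepsilon^2$, and about $\min\{n,r/\varepsilon^2\}$ remove the term $r^2/\varepsilon^2$.

## 1 Introduction

Influence functions rank training samples by their first-order effect on a target loss (Koh and Liang, 2017). Let $g_i$ be the gradient of candidate $i$, $b$ the mean gradient of a proxy set, $H$ the mean curvature of the pool, and $\lambda>0$ a damping parameter. The benefit of the candidate is

$$s_i=g_i^\top(H+\lambda I)^{-1}b. \tag{1}$$

Computing these scores normally requires backpropagation, which has a large memory cost.

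He, Jiang, Ye and Chang (2026) proposed ZOIF, which avoids backpropagation. It builds one direction $v\approx(H+\lambda I)^{-1}b$ from forward passes and then scores every candidate by a finite difference along $v$. Scoring is cheap, but their analysis does not settle the cost of finding $v$. Their first bound grows with the number of parameters $d$. Their second replaces $d$ by the dimension of a subspace that must be supplied in advance, and compares only with the scores projected onto it. Both bounds take the residual of the solver as given.

This leaves the following question. *How many forward passes does influence-based selection require when the curvature has low effective dimension but unknown eigenvectors, and how much can backward passes save?*

For positive semidefinite sample curvature, exact directional derivatives and the parameter range of Corollary 4, the answer without backward passes is

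$$\widetilde\Theta\Big(n+\frac{mr}{\varepsilon^2}+\frac{r^2}{\varepsilon^2}\Big). \tag{2}$$

The three terms pay for visiting the candidates, aggregating the proxy gradients, and inverting the curvature. Thus, up to logarithms, forward-only selection takes a near-linear number of passes exactly when $(m+r)r\lesssim\varepsilon^2n$. For a small proxy set, the boundary is $r\approx\varepsilon\sqrt n$.

Our contributions, all in this setting, are as follows.

- We give an algorithm that attains (2) without knowing a subspace. Its query count has no dependence on $d$ or on the condition number, even logarithmic (Theorem 1).
- We show that a damped sum of positive semidefinite matrices of arbitrary ranks can be spectrally approximated from $\widetilde O(r)$ products with single summands and $\widetilde O(n)$ quadratic forms (Proposition 2). This extends the algorithm from the empirical Fisher to Gauss–Newton matrices and convex Hessians.
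- We prove that each term of (2) is necessary, even for an algorithm that outputs only a subset. We also determine how many backward passes remove each of the last two terms (Theorem 3 and Corollary 4).

The results concern query counts and the influence objective. We do not analyze rounding error, finite-difference bias or the loss after fine-tuning, and we report no experiments.

## 2 Related Work

### 2.1 Approximate Computation of Influence Functions

Scalable methods use stochastic iteration (Agarwal et al., 2017), structured curvature (Grosse et al., 2023; Kwon et al., 2024) or random projection (Park et al., 2023). The closest guarantee is due to Hu et al. (2026). They show that a sketch of size $O(r/\varepsilon^2)$ preserves damped influence for gradients in the range of the curvature. Our Lemma 5 is a variant of their theorem. Measuring every sketched gradient by forward passes would cost order $nr/\varepsilon^2$, whereas $n$ enters (2) additively.

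Our preconditioner builds on online row sampling (Cohen et al., 2016). It also uses random probes for leverage scores (Spielman and Srivastava, 2011), an exchangeability argument (Cohen et al., 2015), and the martingale analysis of repeated sampling (Kyng et al., 2017). For rank-one sample curvature, combining row sampling with a sketch already gives a curvature cost of $\widetilde O(r^2/\varepsilon^4)$.

For higher rank, one can retain few summands (de Carli Silva et al., 2016), but each retained summand may need $r$ or more products to read. The new parts of our upper bound are a routine that avoids this factor and a solver that attains the optimal $\varepsilon^{-2}$.

### 2.2 Forward-Only Estimation and Lower Bounds

Scoring candidates by forward passes appears in Ko et al. (2024) and in ZOIF, whose final step we keep. Malladi et al. (2023) bound the convergence of zeroth-order training in terms of effective rank, at rates that depend on conditioning.

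Related lower bounds are known for regression with few observed attributes (Hazan and Koren, 2012), distributed correlation estimation (Hadar et al., 2019), kernel ridge regression from kernel entries (Fernandez et al., 2019), and linear systems accessed through products with the whole matrix (Dereziński et al., 2026). Our bound allows exact adaptive measurements of individual samples, mixed with full gradients, and it applies to subset selection.

## 3 Background and Problem Setup

Throughout, $C$ and $c$ denote positive absolute constants, $\|x\|_M^2=x^\top Mx$, and the matrix norm $\|\cdot\|$ is the operator norm. Tildes hide powers of $\Lambda=\log(2nr/\varepsilon)$.

### 3.1 Influence Functions

Fix parameters $\theta_0\in\mathbb R^d$. Pool sample $i\in\{1,\dots,n\}$ has gradient $g_i$ and curvature matrix $H_i$. Proxy sample $j\in\{1,\dots,m\}$ has gradient $g'_j$. Put

$$H=\frac1n\sum_iH_i,\quad A=H+\lambda I,\quad b=\frac1m\sum_jg'_j,\quad v_\star=A^{-1}b,\quad \beta^2=b^\top A^{-1}b.$$

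Then $s_i=g_i^\top v_\star$. The damped total influence of He et al. is $-ms_i$, so a large $s_i$ indicates a helpful sample. We normalize errors by $\beta$, which satisfies

$$\beta^2=\|v_\star\|_H^2+\lambda\|v_\star\|^2. \tag{3}$$

The *effective dimension* is $\operatorname{tr}(HA^{-1})$. It is at most the rank of $H$ and can be much smaller.

### 3.2 Data Selection

The task is to choose a set $\mathcal D$ of $n_s$ pool samples with large utility $U(\mathcal D)=\sum_{i\in\mathcal D}s_i$. Let $\sigma$ be the least nonnegative number such that

$$\frac1n\sum_ig_ig_i^\top\preceq\sigma^2H .$$

For a nonzero empirical Fisher, where $H_i=g_ig_i^\top$, we have $\sigma=1$. For least squares with its Hessian, $\sigma$ is at most the largest absolute residual. By (3), the root mean square of the scores is at most $\sigma\beta$. Hence $|U(\mathcal D)|\le\sigma\beta\sqrt{nn_s}$.

**Definition 1.** A set $\mathcal D$ of size $n_s$ is *$\varepsilon$-optimal* if its *regret* $\max_{|\mathcal D'|=n_s}U(\mathcal D')-U(\mathcal D)$ is at most $\varepsilon\sigma\beta\sqrt{nn_s}$.

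### 3.3 Forward and Backward Queries

A query names one sample $z$ and one vector $u\in\mathbb R^d$.

- A **forward query** returns the scalars $g_z^\top u$ and $u^\top H_zu$.
- A **backward query** returns the vectors $g_z$ and $H_zu$.

Only the gradient part is used for proxy samples. Forward-mode differentiation answers a forward query without storing past activations. For a quadratic loss with its Hessian or empirical Fisher, three loss values answer it exactly. By polarization, two forward queries give $u^\top H_zu'$ for any $u,u'$.

## 4 Methodology

### 4.1 Reduction to a Sketched System

Let $S\in\mathbb R^{d\times K}$ have independent $N(0,1/K)$ entries, with $K$ of order $r/\varepsilon^2$. Define

$$B_i=\tfrac1nS^\top H_iS,\quad B=\sum_iB_i,\quad \bar A=B+\lambda I_K,\quad \bar b=S^\top b,\quad x_\star=\bar A^{-1}\bar b .$$

The direction $Sx_\star$ is accurate enough for selection, so it remains to approximate $x_\star$.

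A quadratic form in $B_i$ costs one forward query. A product $B_ix$ costs $2K$ forward queries or one backward query. To meet (2), we can therefore afford only $\widetilde O(r)$ products over the whole pool.

### 4.2 PEEL: Preconditioned Forward-Only Influence Estimation

#### 4.2.1 Step 1: A Preconditioner from One Sweep

We visit the pool in random order and maintain an approximation $M$ of the damped sum seen so far. Each new summand is normalized to $R=M^{-1/2}B_iM^{-1/2}$ and passed to the routine SPLIT of Appendix A.

SPLIT first estimates the trace of $R$. If the estimate is small, it usually discards $R$ and otherwise rescales it. A surviving matrix then undergoes two kinds of moves:

- If it has a large eigenvalue, a Cholesky step peels off a rank-one piece, which is added to $M$.
- If all its eigenvalues are small, a fair coin decides whether it is discarded or doubled.

The peeling steps are exact, and the coins act only on matrices of small norm. The trace estimates also provide sampling weights $\tau_i$ for Step 2.

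#### 4.2.2 Step 2: Solving the System with Scalar Probes

Let $\tau=\sum_i\tau_i$. Starting from $x_0=0$, we iterate

$$x_{l+1}=x_l+\tfrac12\big(M^{-1}(\bar b-\lambda x_l)-y_l\big). \tag{4}$$

Here $y_l$ is the average of $Q$ independent copies of

$$\frac{\tau}{\tau_i}\,(u^\top B_ix_l)\,u,\qquad \Pr(i)=\frac{\tau_i}{\tau},\quad u\sim N(0,M^{-1}), \tag{5}$$

with $i$ and $u$ independent. If $\tau=0$, we set $y_l=0$. Each copy costs two forward queries.

#### 4.2.3 Step 3: Scoring Along One Direction

As in ZOIF, we score every candidate along the same direction and keep the highest scores.

> **Algorithm 1 (PEEL).** The inputs are $\lambda,r,\varepsilon,n_s$ and query access to the samples. For sufficiently large absolute constants $C_0,C_1,C_2$, chosen in this order, set
> $$K=\lceil C_0r/\varepsilon^2\rceil,\quad J=\lceil C_1\log(nK)\rceil,\quad Q=\lceil C_2r^2J/\varepsilon^2\rceil,\quad L=\lceil C_2\log(1/\varepsilon)\rceil .$$
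>
> **Step 1.** Draw $S$ and set $M=\lambda I_K$. For each $i$, in uniformly random order:
> 1. Compute $(Z,t)=\mathrm{SPLIT}(M^{-1/2}B_iM^{-1/2})$.
> 2. Set $M\leftarrow M+M^{1/2}ZM^{1/2}$ and $\tau_i=\min\{1,2t\}$.
>
> **Step 2.** Measure $\bar b$. Run (4) for $L$ iterations and set $v=Sx_L$.
>
> **Step 3.** Query $\hat s_i=g_i^\top v$ for every $i$. Return the $n_s$ samples with the largest $\hat s_i$.
>
> The algorithm aborts if it would exceed the budget of Theorem 1.

**Remark 1 (memory and arithmetic).** The matrix $M-\lambda I$ is kept in factored form. Apart from $S$, PEEL stores $O(1)$ vectors of length $d$ and $\widetilde O(n+r^2/\varepsilon^2)$ scalars. In practice, $S$ can be regenerated from seeds, as in Malladi et al. (2023). Applying $S$ takes $O(dK)$ arithmetic operations, which the query count does not include.

### 4.3 Theoretical Properties

All proofs are in Appendices B and C.

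#### 4.3.1 Upper Bound

**Assumption 1.** Every $H_i$ is positive semidefinite.

**Assumption 2.** The algorithm is given $r\ge1$ such that $\operatorname{tr}(HA^{-1})\le r$.

**Assumption 3.** The number $\sigma$ of Section 3.2 is finite. It need not be known.

**Theorem 1.** *Let $0<\varepsilon\le1/2$, and let Assumptions 1 and 2 hold. PEEL makes no backward queries and at most*

$$C\Big(n\Lambda+\frac{mr}{\varepsilon^2}+\frac{r^2\Lambda^4}{\varepsilon^2}\Big) \tag{6}$$

*forward queries. With probability at least $0.95$, it satisfies $\|v-v_\star\|_H\le\varepsilon\beta/2$. If Assumption 3 also holds, then on this event*

$$\Big(\frac1n\sum_i(\hat s_i-s_i)^2\Big)^{1/2}\le\frac{\varepsilon\sigma\beta}{2}, \tag{7}$$

*and the selected set is $\varepsilon$-optimal.*

*The same guarantee holds after either or both of the following exchanges:*

- *The second term of (6) is replaced by $m$ backward queries.*
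- *The third term is replaced by $C(r\Lambda^4+\Lambda^2\min\{n,r/\varepsilon^2\})$ backward queries.*

The main ingredient is the guarantee for Step 1, which places no restriction on the ranks of the summands.

**Proposition 2.** *Let $B_1,\dots,B_n$ be any positive semidefinite $K\times K$ matrices, with $K\ge3$, and put $\bar r=\operatorname{tr}(B\bar A^{-1})$. With probability at least $0.99$, Step 1 evaluates $nJ$ quadratic forms and at most $C\bar rJ^4$ products with single summands, and its output satisfies*

$$\tfrac12\bar A\preceq M\preceq\tfrac32\bar A,\qquad B_i\preceq\tau_i\bar A\ \text{ for all } i,\qquad \tau\le C\bar rJ. \tag{8}$$

#### 4.3.2 Lower Bound and the Value of Backward Passes

The lower bound uses least-squares losses

$$\ell(\theta,z)=\tfrac12(1+g_z^\top\theta)^2,\qquad \theta_0=0,\quad\lambda=1. \tag{9}$$

For these losses, the Hessian, Gauss–Newton matrix and empirical Fisher coincide, so Assumptions 1 and 3 hold. One forward query determines the loss at any chosen $\theta$. The bound therefore also covers finite-difference methods of any radius.

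**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $r\ge2$ be an integer, and suppose*

$$0<\varepsilon\le c,\qquad d\ge r/\varepsilon^2,\qquad \max\{m,r\}\le n_s\le n/3 .$$

*Consider an adaptive randomized algorithm that makes at most $F$ forward and $P$ backward queries. Suppose it returns an $\varepsilon$-optimal set with probability at least $0.95$ on every instance (9) that satisfies Assumption 2. Then all three of the following hold:*

- *(a) $F+P\ge cn$.*
- *(b) $P\ge cm$ or $F\ge cmr/\varepsilon^2$.*
- *(c) $P\ge c\min\{n_s,r/\varepsilon^2\}$ or $F\ge cr^2/\varepsilon^2$.*

Since (7) implies $\varepsilon$-optimality, these bounds also apply to estimating the scores. When $n_s\ge r/\varepsilon^2$, the instances for (c) lie in a fixed subspace of dimension at most $2r+1$. Supplying a low-dimensional subspace therefore does not remove the $r^2$ term.

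**Corollary 4.** *Take the parameter range of Theorem 3, with $n_s\ge n/100$, and put $P_H=\min\{n,r/\varepsilon^2\}$. Allow at most $P$ backward queries. Under Assumptions 1–3, the worst-case total number of queries needed for $\varepsilon$-optimal selection with probability $0.95$ is given by the following table, up to a factor $O(\Lambda^4)$.*

| | $P\le cP_H$ | $P\ge C\Lambda^4P_H$ |
|---|---|---|
| $P\le cm$ | $n+(m+r)r/\varepsilon^2$ | $n+mr/\varepsilon^2$ |
| $P\ge2m$ | $n+r^2/\varepsilon^2$ | $n$ |

Each upper bound follows from Theorem 1, using $m\le n$ and $r\le P_H$. Each lower bound follows from Theorem 3, after decreasing $c$.

## 5 Conclusion

For positive semidefinite sample curvature and exact directional derivatives, the cost of forward-only influence selection is governed by the effective dimension. In the range of Corollary 4, PEEL is optimal up to logarithmic factors, with or without a budget of backward passes. Removing those factors, treating indefinite sample Hessians and accounting for finite precision remain open.

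## References

- Agarwal, Bullins and Hazan (2017). Second-order stochastic optimization for machine learning in linear time. *JMLR*.
- Cohen, Lee, Musco, Musco, Peng and Sidford (2015). Uniform sampling for matrix approximation. *ITCS*.
- Cohen, Musco and Pachocki (2016). Online row sampling. *APPROX*.
- de Carli Silva, Harvey and Sato (2016). Sparse sums of positive semidefinite matrices. *ACM Transactions on Algorithms*.
- Dereziński, Epperly and Meyer (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
- Fernandez, Woodruff and Yasuda (2019). Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. *ICML*.
- Grosse et al. (2023). Studying large language model generalization with influence functions. arXiv:2308.03296.
- Hadar, Liu, Polyanskiy and Shayevitz (2019). Communication complexity of estimating correlations. *STOC*.
- Hazan and Koren (2012). Linear regression with limited observation. *ICML*.
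- He, Jiang, Ye and Chang (2026). ZOIF: Zeroth-order influence function estimation for LLM data selection using only forward passes. arXiv:2610.15336.
- Hu, Hu, Ma and Zhao (2026). A unified theory of random projection for influence functions. arXiv:2602.10449.
- Ko et al. (2024). The mirrored influence hypothesis: Efficient data influence estimation by harnessing forward passes. *CVPR*.
- Koh and Liang (2017). Understanding black-box predictions via influence functions. *ICML*.
- Koltchinskii and Lounici (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*.
- Kwon, Wu, Wu and Zou (2024). DataInf: Efficiently estimating data influence in LoRA-tuned LLMs and diffusion models. *ICLR*.
- Kyng, Pachocki, Peng and Sachdeva (2017). A framework for analyzing resparsification algorithms. *SODA*.
- Malladi et al. (2023). Fine-tuning language models with just forward passes. *NeurIPS*.
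- Park, Georgiev, Ilyas, Leclerc and Madry (2023). TRAK: Attributing model behavior at scale. *ICML*.
- Spielman and Srivastava (2011). Graph sparsification by effective resistances. *SIAM Journal on Computing*.
- Tropp (2011). Freedman's inequality for matrix martingales. *Electronic Communications in Probability*.

## A The SPLIT Routine

> **Algorithm 2 (SPLIT).** The input is a positive semidefinite $K\times K$ matrix $R$, accessed through quadratic forms and products. Set $\vartheta=J^{-2}$ and $Z=0$. Each $\xi$ below is a fresh $N(0,I_K)$ vector.
>
> 1. Compute $t=\frac4J\sum_{j=1}^J\xi_j^\top R\xi_j$ and $p=\min\{1,t/\vartheta\}$.
> 2. With probability $1-p$, return $(0,t)$. Otherwise set $R\leftarrow R/p$.
> 3. Repeat:
>    - Set $u=R^J\xi/\|R^J\xi\|$, or $u=0$ if the denominator vanishes.
>    - If $u^\top Ru\ge\vartheta$, *peel*: put $h=Ru/\sqrt{u^\top Ru}$, and set $Z\leftarrow Z+hh^\top$ and $R\leftarrow R-hh^\top$.
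>    - Otherwise, *toss* a fair coin. On heads, set $R\leftarrow2R$. On tails, return $(Z,t)$.

A peel is a Cholesky elimination, so it keeps $R$ positive semidefinite and lowers its rank by one. The current $R$ is always a multiple of the input minus a known matrix. Each iteration therefore costs $J+1$ products with the input.

## B Proof of the Upper Bound

We use two published inequalities.

**Sample covariance** (Koltchinskii and Lounici, 2017). If $\widehat\Sigma$ is the empirical second moment of $K$ independent $N(0,\Sigma)$ vectors, then

$$\mathbb E\|\widehat\Sigma-\Sigma\|\le C\Big(\sqrt{\|\Sigma\|\operatorname{tr}\Sigma/K}+\operatorname{tr}\Sigma/K\Big).$$

**Matrix Freedman inequality** (Tropp, 2011). Let $Y$ be a finite sum of symmetric $K\times K$ martingale differences, each of norm at most $a$. Suppose their conditional second moments sum to at most $a'I$ almost surely. Then

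$$\Pr(\|Y\|\ge t)\le2K\exp\Big(-\frac{t^2/2}{a'+at/3}\Big).$$

We bound the two terms of

$$\|v-v_\star\|_H\le\underbrace{\|Sx_\star-v_\star\|_H}_{\text{Term A}}+\underbrace{\|x_L-x_\star\|_B}_{\text{Term B}}. \tag{10}$$

### B.1 Sketching Error (Term A)

**Lemma 5.** *With probability at least $0.99$,*

$$\|Sx_\star-v_\star\|_H\le\varepsilon\beta/4,\qquad \|x_\star\|_{\bar A}\le C\beta,\qquad \bar r\le Cr.$$

*Proof.* Put $\Delta=SS^\top-I$, $G=H^{1/2}SS^\top H^{1/2}$ and $W=A^{-1/2}H^{1/2}$. The matrix $W$ is symmetric, with $\|W\|\le1$ and $\|W\|_F^2\le r$. Also,

$$G+\lambda I=A^{1/2}(I+W\Delta W)A^{1/2}.$$

Apply the covariance inequality with $\Sigma=W^2$. For large $C_0$, Markov's inequality gives $G+\lambda I\succeq A/2$ with probability at least $0.999$.

Since $H^{1/2}S\bar A^{-1}=(G+\lambda I)^{-1}H^{1/2}S$ and $b=Hv_\star+\lambda v_\star$,

$$H^{1/2}(Sx_\star-v_\star)=\lambda(G+\lambda I)^{-1}H^{1/2}\Delta v_\star .$$

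On the event above, $\lambda^2(G+\lambda I)^{-2}\preceq\lambda(G+\lambda I)^{-1}\preceq2\lambda A^{-1}$. Hence the square of Term A is at most $2\lambda\|W\Delta v_\star\|^2$. Gaussian moments and (3) give

$$\lambda\,\mathbb E\|W\Delta v_\star\|^2=\frac{\lambda}{K}\big(\|W\|_F^2\|v_\star\|^2+\|Wv_\star\|^2\big)\le\frac{2r\beta^2}{K}.$$

Next, $\|\bar A^{-1/2}S^\top H^{1/2}\|\le1$, so

$$\|x_\star\|_{\bar A}=\|\bar A^{-1/2}S^\top(Hv_\star+\lambda v_\star)\|\le\|v_\star\|_H+\sqrt\lambda\,\|S^\top v_\star\|.$$

The right side has expectation at most $2\beta$.

Finally, $B$ and $G$ have the same nonzero eigenvalues, so $\bar r=\operatorname{tr}\,G(G+\lambda I)^{-1}$. This is concave in $G$, and $\mathbb EG=H$. Thus $\mathbb E\bar r\le r$. Three more applications of Markov's inequality finish the proof. ∎

### B.2 Step 1: Proof of Proposition 2

Number the samples in the order visited. Let $A_k=\lambda I+\sum_{i\le k}B_i$, and let $M_k$ be the value of $M$ after sample $k$.

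**A guarded process.** Call each of the following a *mishap*:

1. In line 1 of SPLIT, $t<\|R\|$.
2. In line 3, $R\ne0$ and less than half of the squared norm of $u$ lies on eigenvalues at least $\|R\|/2$.
3. A call is about to toss its $(J+1)$-st fair coin.

For the analysis, we modify the algorithm in two ways. At a mishap, SPLIT immediately returns $(Z+R,t)$. The whole process also stops after the first $k$ that violates

$$\tfrac12A_k\preceq M_k\preceq\tfrac32A_k. \tag{11}$$

If there is no mishap and no violation, the guarded process agrees with the algorithm.

The first mishap has probability at most $\Pr(\chi_J^2<J/4)\le e^{-J/4}$ per call. The second requires $|\xi_{\rm top}|<2^{-J}\|\xi\|$, where $\xi_{\rm top}$ is the coordinate along a top eigenvector. This has probability at most $\sqrt K\,2^{-J}$ per iteration. The third has probability at most $2^{-J}$ per call. A guarded call has at most $K+J+1$ iterations. For large $C_1$, the probability of any mishap is therefore at most $0.001$.

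Without a mishap, $u^\top Ru\ge\|R\|/4$. So every fair coin is tossed with $\|R\|\le4\vartheta$. Likewise, if $0<p<1$ in line 2, then $\|R/p\|\le\vartheta$.

**Spectral accuracy.** Consider one guarded call with input $R_{\rm in}$ and output $Z_{\rm out}$. Regard discarding as setting $R=0$. Then $Z+R$ is a martingale: peels preserve it, and both kinds of coin preserve its expectation.

If no nondegenerate coin is used, then $Z_{\rm out}=R_{\rm in}$. Otherwise, let $(Z^0,R^0)$ be the state just before the first such coin, so that $Z^0+R^0=R_{\rm in}$. Put $Z^1=Z_{\rm out}-Z^0$. Conditionally on the history up to that coin,

$$Z_{\rm out}-R_{\rm in}=Z^1-R^0,\qquad \mathbb EZ^1=R^0\preceq R_{\rm in},\qquad 0\preceq Z^1\preceq\frac8JI. \tag{12}$$

For the last bound, note that $Z+R-Z^0$ has norm at most $4\vartheta$ after any rescaling in line 2 and before the first fair toss. Each of at most $J$ tosses adds at most $4\vartheta$, and $4(J+1)\vartheta\le8/J$.

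Fix the visiting order and an index $k$. For $i\le k$, let $T_i=A_k^{-1/2}M_{i-1}^{1/2}$, and let $D_i=T_i(Z_{\rm out}-R_{\rm in})T_i^\top$ be the normalized error of call $i$. Set $D_i=0$ if the process has stopped. Otherwise, (11) gives $\|T_i\|^2\le3/2$, so $0\preceq T_iZ^1T_i^\top\preceq(12/J)I$. By (12), the $D_i$ are martingale differences with

$$\|D_i\|\le\frac{12}J,\qquad \mathbb E[D_i^2\mid\text{past}]\preceq\frac{12}J\,A_k^{-1/2}B_iA_k^{-1/2}.$$

These second moments sum to at most $(12/J)I$. A first violation of (11) at $k$ forces $\|\sum_{i\le k}D_i\|>1/2$. By Freedman's inequality, this has probability at most $2Ke^{-J/112}$. For large $C_1$, the sum over $k$ is at most $0.001$.

**Number of products.** Use the potential

$$\phi(R)=\operatorname{tr}f(R),\qquad f(x)=\frac{x}{x+\vartheta}.$$

Since $pf(x/p)\le f(x)$ for $0<p\le1$, no coin increases $\phi$ in expectation. For a peel, the Sherman–Morrison formula gives

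$$\phi(R)-\phi(R-hh^\top)=\frac{\vartheta\,h^\top(R+\vartheta I)^{-2}h}{1-h^\top(R+\vartheta I)^{-1}h}=\frac{u^\top f(R)^2u}{u^\top f(R)u}\ge u^\top f(R)u\ge\frac16 .$$

The first inequality is Cauchy–Schwarz. The second holds because $\|R\|\ge\vartheta$, so half of the mass of $u$ lies on eigenvalues at least $\vartheta/2$. The expected number of peels is therefore at most $6\phi(R_{\rm in})$.

We also have $\phi(R)\ge\operatorname{tr}R/(\operatorname{tr}R+\vartheta)$. Hence the probability of reaching line 3 is at most

$$\min\{1,4\operatorname{tr}R_{\rm in}/\vartheta\}\le8\phi(R_{\rm in}).$$

A call that reaches line 3 makes at most two tosses in expectation. So a call completes at most $22\phi(R_{\rm in})$ iterations in expectation.

Let $\ell_k=\operatorname{tr}(B_kA_k^{-1})$. For call $k$, (11) at index $k-1$ implies

$$\phi(R_{\rm in})=\operatorname{tr}\,B_k(B_k+\vartheta M_{k-1})^{-1}\le2\ell_k/\vartheta.$$

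Given the set of the first $k$ samples, the last of them is uniform in that set. The conditional mean of $\ell_k$ is therefore $\frac1k\operatorname{tr}(I-\lambda A_k^{-1})\le\bar r/k$. Thus

$$\mathbb E\sum_k\ell_k\le\bar r(1+\log n). \tag{13}$$

The completed iterations consequently use at most $44(J+1)J^2\bar r(1+\log n)=O(\bar rJ^4)$ products in expectation.

**Sampling weights.** Without a mishap or violation, $B_k\preceq tM_{k-1}\preceq2t\bar A$. Also $B_k\preceq\bar A$. Hence $B_k\preceq\tau_k\bar A$. Conditionally on the past,

$$\mathbb E\tau_k\le\min\{1,8\operatorname{tr}R_{\rm in}\}\le16\operatorname{tr}\,R_{\rm in}(R_{\rm in}+I)^{-1}\le32\ell_k .$$

By (13), $\mathbb E\tau=O(\bar rJ)$ in the guarded process. Markov's inequality, applied to $\tau$ and to the number of products, completes the proof. ∎

### B.3 Step 2: Solver Error (Term B)

**Lemma 6.** *Suppose (8) holds and $\eta:=12\tau\bar r/Q\le1/4$. Then*

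$$\mathbb E\|x_l-x_\star\|_B^2\le\big((4/9)^l+3\eta\big)\|x_\star\|_{\bar A}^2 .$$

*The same statement holds with $\eta=4\tau/Q$ if (5) is replaced by $(\tau/\tau_i)M^{-1}B_ix_l$. It holds with $\eta=0$ if $y_l=M^{-1}Bx_l$.*

*Proof.* By (8), $\tau_i=0$ implies $B_i=0$. In all three cases, $\zeta_l=y_l-M^{-1}Bx_l$ therefore has conditional mean zero. The error $e_l=x_l-x_\star$ satisfies

$$e_{l+1}=\Psi e_l-\tfrac12\zeta_l,\qquad\Psi=I-\tfrac12M^{-1}\bar A .$$

The matrix $\Psi$ is self-adjoint for both the $M$ and the $\bar A$ inner products. Its eigenvalues lie in $[0,2/3]$.

Since $B_i\preceq2\tau_iM$, we have $\|B_ix\|_{M^{-1}}^2\le2\tau_i\,x^\top B_ix$. Summing over indices with $\tau_i>0$,

$$\sum_i\frac{\tau}{\tau_i}\|B_ix\|_{M^{-1}}^2\le2\tau\|x\|_B^2. \tag{14}$$

For $u\sim N(0,M^{-1})$ and any vector $h$,

$$\mathbb E(u^\top h)^2uu^\top=\|h\|_{M^{-1}}^2M^{-1}+2M^{-1}hh^\top M^{-1}\preceq3\|h\|_{M^{-1}}^2M^{-1}.$$

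With estimator (5), the conditional covariance of $\zeta_l$ is thus at most $(6\tau/Q)\|x_l\|_B^2M^{-1}$. Moreover, $\Psi^jM^{-1}(\Psi^j)^\top\preceq(4/9)^jM^{-1}$ and $\operatorname{tr}(BM^{-1})\le2\bar r$. It follows that

$$\mathbb E\|\Psi^j\zeta_l\|_B^2\le(4/9)^j\,\eta\,\mathbb E\|x_l\|_B^2. \tag{15}$$

For the second estimator, (14) gives $\mathbb E\|\zeta_l\|_M^2\le(2\tau/Q)\mathbb E\|x_l\|_B^2$. Then $B\preceq2M$ yields (15) with $\eta=4\tau/Q$. For the third, $\zeta_l=0$.

Write $a_l=\mathbb E\|e_l\|_B^2$ and $a_\star=\|x_\star\|_{\bar A}^2$. Noise terms from different iterations are uncorrelated, so

$$a_l\le(4/9)^la_\star+\frac\eta2\sum_{k<l}(4/9)^{l-1-k}(a_\star+a_k).$$

Induction gives $a_l\le2a_\star$. Substituting this bound gives $a_l\le((4/9)^l+2.7\eta)a_\star$. ∎

### B.4 Step 3: Proof of Theorem 1

Condition on the events of Lemma 5 and Proposition 2. Then $\tau\bar r\le Cr^2J$, so $\eta\le C\varepsilon^2/C_2$. For large $C_2$, Lemma 6 and Markov's inequality bound Term B by $\varepsilon\beta/4$ with probability at least $0.99$. By (10), $\|v-v_\star\|_H\le\varepsilon\beta/2$ with overall probability at least $0.97$.

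Assumption 3 now gives (7). Let $\mathcal D$ be the selected set and $\mathcal D_\star$ an optimal set. Since $\mathcal D$ maximizes the estimated utility,

$$U(\mathcal D_\star)-U(\mathcal D)\le\sum_{i\in\mathcal D\triangle\mathcal D_\star}|\hat s_i-s_i|\le\sqrt{2n_s}\,\|\hat s-s\|\le\varepsilon\sigma\beta\sqrt{nn_s}.$$

It remains to count queries, using $J,L=O(\Lambda)$.

| Operation | Forward queries | Alternative in backward queries |
|---|---|---|
| Trace estimates and scoring | $nJ+n$ | not used |
| Measuring $\bar b$ | $mK$ | $m$ |
| Products in SPLIT | $O(KrJ^4)$ | $O(rJ^4)$ |
| Iteration (4) | $2QL$ | $O(L\min\{n,rJ/\varepsilon^2\})$ |

The last entry uses either the second estimator of Lemma 6, with batch size of order $rJ/\varepsilon^2$, or the third. Adding the entries gives (6) and both exchanges. ∎

## C Proof of the Lower Bound

We average over a random instance, so we may fix the algorithm's random bits. Write $h_i=g_i/\sqrt n$, so that $H=\sum_ih_ih_i^\top$. In this appendix, the *score* of a sample means $h_i^\top v_\star=s_i/\sqrt n$. In these units, an $\varepsilon$-optimal set has regret at most $\varepsilon\beta\sqrt{n_s}$. All unspecified pool gradients and unused coordinates are zero.

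### C.1 Visiting the Pool: Part (a)

Choose a uniformly random set $\mathcal H$ of $n_s$ samples, and give each of them $h_i=e_1/\sqrt{n_s}$. Let every proxy gradient be $e_1$. The effective dimension is $1/2$, $\beta=1/\sqrt2$, and members of $\mathcal H$ have score $1/(2\sqrt{n_s})$. For small $\varepsilon$, an $\varepsilon$-optimal set must contain at least $0.9n_s$ members.

Suppose $F+P\le n/10$. The algorithm then queries at most $n_s/10$ members in expectation. Each unqueried sample is a member with conditional probability at most $n_s/(0.9n)<0.38$. The output therefore contains at most $0.48n_s$ members in expectation. By Markov's inequality, it succeeds with probability less than $0.54$. ∎

### C.2 Measuring a Sum One Term at a Time

**Lemma 7.** *Let $n_0\le n_s$. Let $x_1,\dots,x_{n_0},y_1,\dots,y_{n_s}$ be independent $N(0,I_D)$ vectors, and put $\mu=n_0^{-1/2}\sum_kx_k$. Let $\mathcal F$ be the transcript of at most $T$ adaptive linear measurements, each of a single $x_k$ or $y_i$. Then*

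$$\sum_{i=1}^{n_s}\mathbb E\big(\mathbb E[y_i^\top\mu\mid\mathcal F]\big)^2\le\frac{n_sT}{n_0}.$$

*Proof.* Let $\Pi_k$ and $\Pi'_i$ be the orthogonal projections onto the directions measured for $x_k$ and $y_i$. By induction on the measurements, the vectors are conditionally independent Gaussians with covariances $I-\Pi_k$ and $I-\Pi'_i$. So $\mu$ has conditional covariance $I-\bar\Pi$, where $\bar\Pi=n_0^{-1}\sum_k\Pi_k$.

The variance of an inner product of independent vectors is at least the trace of the product of their covariances. Hence

$$\operatorname{Var}(y_i^\top\mu\mid\mathcal F)\ge\operatorname{tr}\big((I-\Pi'_i)(I-\bar\Pi)\big)\ge D-\operatorname{tr}\Pi'_i-\operatorname{tr}\bar\Pi .$$

Unconditionally, $y_i^\top\mu$ has mean zero and variance $D$. By the law of total variance, the sum in the lemma is at most

$$\mathbb E\Big[\sum_i\operatorname{tr}\Pi'_i+\frac{n_s}{n_0}\sum_k\operatorname{tr}\Pi_k\Big]\le\frac{n_sT}{n_0}.\qquad∎$$

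### C.3 The Instances for Parts (b) and (c)

Fix a sufficiently small absolute constant $\gamma>0$. The constants $C$ below do not depend on $\gamma$. Put $\kappa=10^{-7}\gamma^2$ and assume $\varepsilon^2\le\kappa$.

Work in $\mathbb R\oplus\mathbb R^D$, with $x_k,y_i,\mu$ as in Lemma 7. Both instances contain $n_s$ *pairs* of pool samples,

$$h=\pm(0,\alpha y_i),\qquad\alpha^2=\frac{\gamma r}{n_sD}.$$

They differ in where the vectors $x_k$ are placed.

**Instance (b): in the proxy set.** Take

$$n_0=m,\qquad D=\lfloor\kappa r/\varepsilon^2\rfloor,\qquad g'_k=(0,\sqrt{m/D}\;x_k).$$

Then $b=(0,\omega\mu)$, where $\omega=D^{-1/2}$.

**Instance (c): in the curvature.** Take

$$n_0=\min\{n_s,\lfloor\kappa r/\varepsilon^2\rfloor\},\qquad D=\Big\lfloor\frac{\kappa r^2}{\varepsilon^2n_0}\Big\rfloor .$$

Every proxy gradient equals $b=(1,0)$. The pool also contains $n_0$ *reference samples*,

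$$h_k=(-n_0^{-1/2},\alpha_0x_k),\qquad\alpha_0^2=\frac{\gamma r}{n_0D}.$$

Here we set $\omega=\alpha_0/2$.

In both instances, $r\le D\le d-1$, and at most $3n_s\le n$ pool samples are used. In instance (c), also $n_0\ge r$. A forward query can be answered with one linear measurement in the sense of Lemma 7, and a backward query with $D$ measurements.

Let $Y$ be the matrix with rows $\alpha y_i^\top$. Define

$$z=\omega Y\mu,\qquad\delta^2=\mathbb E\|z\|^2=\omega^2\gamma r,\qquad\rho=\delta\sqrt{n_s}.$$

Thus $\delta^2=\gamma r/D$ in (b), and $\delta^2=\gamma^2r^2/(4n_0D)$ in (c). By the choice of $\kappa$, both satisfy $\delta>1000\varepsilon$.

**Lemma 8.** *Let $w\in\mathbb R^{n_s}$ list the scores of the samples $+(0,\alpha y_i)$. Then $(\mathbb E\|w-z\|^2)^{1/2}\le C\gamma\delta$. In instance (c), the positive parts of the reference scores have expected sum at most $\gamma\rho/2$.*

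*Proof.* A standard Gaussian $p\times q$ matrix $G$ satisfies $(\mathbb E\|G\|^8)^{1/4}\le C(p+q)$. Since $n_s,D\ge r$, this gives $(\mathbb E\|Y\|^8)^{1/4}\le C\gamma$. In (c), the same bound holds for the matrix $X$ with rows $\alpha_0x_k^\top$.

Put $\widetilde Y=(0,Y)$ and write $A=A_0+2\widetilde Y^\top\widetilde Y$. Then $A_0\succeq I$. Let $\nu$ consist of the last $D$ coordinates of $A_0^{-1}b$. In (b), $\nu=\omega\mu$. In (c),

$$A_0=\begin{pmatrix}2&-\alpha_0\mu^\top\\-\alpha_0\mu&I+X^\top X\end{pmatrix},\qquad \nu=\frac{2\omega}{2-q}(I+X^\top X)^{-1}\mu,$$

where $q=\alpha_0^2\mu^\top(I+X^\top X)^{-1}\mu$. Since $\alpha_0\mu=X^\top\mathbf 1/\sqrt{n_0}$, we have $0\le q\le\min\{1,\|X\|^2\}$. Therefore $\|\nu-\omega\mu\|\le\omega\|X\|^2\|\mu\|$.

In both instances, $Y$ is independent of $(\nu,\mu)$. By Cauchy–Schwarz,

$$\mathbb E\|Y(\nu-\omega\mu)\|^2=n_s\alpha^2\,\mathbb E\|\nu-\omega\mu\|^2\le C\gamma^2\delta^2 .$$

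The push-through identity gives $w=(I+2\widetilde YA_0^{-1}\widetilde Y^\top)^{-1}Y\nu$. Hence

$$\|w-z\|\le2\|Y\|^2\|z\|+\|Y(\nu-\omega\mu)\|.$$

Since $\mathbb E\|z\|^4\le9\delta^4$, another application of Cauchy–Schwarz proves the first claim.

For the second claim, let $A_{-k}=A-h_kh_k^\top$. By Sherman–Morrison, the score of reference sample $k$ is $h_k^\top A_{-k}^{-1}b$ times a factor in $(0,1]$. Block elimination gives $A_{-k}^{-1}b=a'(1,\nu')$, where $0<a'\le1$, the vector $\nu'$ is independent of $x_k$, and

$$\|\nu'\|\le\alpha_0\Big\|n_0^{-1/2}\sum_{l\ne k}x_l\Big\|.$$

Using $(t-a)_+\le t^2/(4a)$ for $a>0$, the positive part of the score has expectation at most

$$\mathbb E\big(\alpha_0x_k^\top\nu'-n_0^{-1/2}\big)_+\le\tfrac14\sqrt{n_0}\,\alpha_0^4D .$$

Summing over $k$ gives $\sqrt{n_0}\,\delta^2$. This is at most $\gamma\rho/2$, because $n_0\le n_s$ and $\delta\le\gamma/2$. ∎

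### C.4 Proof of Parts (b) and (c)

Suppose that

$$F\le\gamma^2n_0D/2\qquad\text{and}\qquad P\le\gamma^2n_0/2. \tag{16}$$

The algorithm can then be simulated with at most $T=\gamma^2n_0D$ linear measurements.

For each pair $i$, let $a_i\in\{-1,0,1\}$ be the indicator that its plus sample is selected, minus the indicator that its minus sample is selected. The selected paired samples have total score $a^\top w$. Choosing the better sample of every pair would give $\|w\|_1$. The regret is therefore at least $V-V_{\rm ref}$, where

$$V=\|w\|_1-a^\top w\ge0$$

and $V_{\rm ref}$ is the sum of the positive reference scores, taken to be zero in (b).

The vector $a$ is determined by the transcript. Lemma 7 and Cauchy–Schwarz give

$$\mathbb E\,a^\top z\le\sqrt{n_s}\,\omega\alpha\sqrt{n_sT/n_0}=\rho\sqrt{T/(n_0D)}=\gamma\rho .$$

Also, $\mathbb E\|\mu\|\ge\mathbb E\|\mu\|_1/\sqrt D=\sqrt{2D/\pi}$, so $\mathbb E\|z\|_1\ge(2/\pi)\rho$. For small $\gamma$, Lemma 8 now yields

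$$\mathbb EV\ge(2/\pi-C\gamma)\rho\ge0.62\rho,\qquad(\mathbb EV^2)^{1/2}\le2\sqrt{n_s}\,(\mathbb E\|w\|^2)^{1/2}\le2.1\rho .$$

By Cauchy–Schwarz,

$$\Pr(V>0.02\rho)\ge(0.6/2.1)^2>0.08 .$$

We exclude three events by Markov's inequality:

- $V_{\rm ref}>0.01\rho$ has probability at most $50\gamma$, by Lemma 8.
- Failure of Assumption 2 has probability at most $6\gamma$. Indeed, the effective dimension is at most $\operatorname{tr}H\le1+\|X\|_F^2+2\|Y\|_F^2$, with $X=0$ in (b). The last two terms have total mean at most $3\gamma r$, and $r\ge2$.
- $\beta>10$ has probability at most $0.01$, since $\beta\le\|b\|$ and $\mathbb E\|b\|^2=1$.

For small $\gamma$, with probability greater than $0.06$ the instance satisfies Assumption 2 and the regret exceeds

$$0.01\,\delta\sqrt{n_s}>10\varepsilon\sqrt{n_s}\ge\varepsilon\beta\sqrt{n_s}.$$

This contradicts success with probability $0.95$ on every admissible instance. So at least one inequality in (16) fails.

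In instance (b), $n_0=m$ and $n_0D\ge\kappa mr/(2\varepsilon^2)$, which proves part (b). In instance (c), $n_0\ge(\kappa/2)\min\{n_s,r/\varepsilon^2\}$ and $n_0D\ge\kappa r^2/(2\varepsilon^2)$, which proves part (c). ∎
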